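# Adaptive mirror descent with a near-optimal number of violation checks in convex programming problems with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems with $M$ functional constraints. A method may only ask whether one chosen constraint is violated at a point and, if it is, receive the direction of a subgradient. Constraint $m$ is described by a number $\kappa_m$: the size of the domain divided by the distance from the solution to the region where this constraint exceeds $\varepsilon/2$. We propose a randomized mirror descent, for an arbitrary norm, that does not know these numbers. It finds an $\varepsilon$-feasible point in $\widetilde O(\max_m\kappa_m^2+Mh)$ checks, where $h$ is the Hirsch index of the numbers $\kappa_m^{2/3}$. If the constraints are listed in order of decreasing $\kappa_m$, the same method needs $\widetilde O(\max_m\kappa_m^2+M+\sum_m\kappa_m^{2/3})$ checks. An objective is handled as one more constraint. Both estimates are optimal up to logarithms for every collection of numbers $\kappa_m\ge15$, even among methods that see function values. A global Lipschitz constant enters only through its logarithm. If exact membership in the constraint sets is required, no such saving is possible and the full scan is optimal.

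**Keywords:** adaptive mirror descent, separation oracle, non-productive step, non-standard growth, Pólya urn, lower oracle bounds.

## Introduction

Convex problems with very many functional constraints occur in structural design, robust optimization and classification. A standard tool for them is Polyak's switching subgradient scheme [1] and its mirror descent versions [2, 3]. It finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps, which is optimal when the maximum of the constraints is regarded as one function. With $M$ constraints, however, a single step may require $M$ evaluations.

Stonyakin, Alkousa, Stepanov and Barinov [4] showed that a non-productive step may use any violated constraint, so the values of different constraints never have to be compared. They treated objectives of non-standard growth by normalized steps, following [5]. They also pointed out that it helps to order the constraints in advance by the norms of their subgradients. Their bound on the number of constraint evaluations is still of order $M\varepsilon^{-2}$. Two questions remain. How many checks are needed by a method that only tests for violation and does not know how steep each constraint is? And how much is the ordering worth?

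Better bounds are known when function values and a common Lipschitz constant $G$ are available. Cotter, Gupta and Pfeifer [6] obtained $\widetilde O(\varepsilon^{-2}+M\varepsilon^{-3/2})$ evaluations under a regularity condition on the boundary. For a maximum of $M$ functions on a Euclidean ball of radius $R$, the ball acceleration method of Carmon, Jambulapati, Jin and Sidford [7], as improved by Asi et al. [8], needs
$$\widetilde O\big(M(GR/\varepsilon)^{2/3}+(GR/\varepsilon)^2\big)$$
evaluations. This is optimal in the worst case [7]. Smooth functions and the simplex are treated in [9], and problems with many nearly active components in [10]. The methods of [7–9] sample from a softmax distribution. They therefore rely on function values, and they charge every constraint at the rate of the steepest one.

The present paper answers both questions up to logarithmic factors. Section 2 gives a method for the feasibility problem (Theorem 1, Corollary 1). It uses no function values, replaces Lipschitz constants by margins at the solution, and replaces the worst constraint by a Hirsch index in the coefficient of $M$. Section 3 applies it to objectives and constraints of non-standard growth (Theorem 2). For equal Lipschitz constants this recovers the rate of [8], with more logarithms. Section 4 contains the matching lower bounds (Theorem 3).

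Several ingredients have known sources. The progress of a normalized step is the perceptron argument [11]. Increasing the weights of violated constraints goes back to Clarkson [12]. A second prox-centre appears in Lan's gradient sliding [13], whereas we use one for each dyadic time scale. Contraction towards a nearly feasible point underlies Robinson's error bound [14]. The lower bounds adapt the hidden chain of [7] and Nemirovski's function [2, 15].

## 1. Problem statement and auxiliary notions

Let $(E,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$. Let $X\subset E$ be closed and convex, with $0\in X$. For convex $f,g_1,\dots,g_M:E\to\mathbb R$ consider the problem
$$f(x)\to\min_{x\in X},\qquad g_m(x)\le0,\quad m=1,\dots,M.\tag{1}$$
We assume that it has a solution $x_*$ with $\|x_*\|\le R$, where $R$ is known, and write $f^*=f(x_*)$. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $g_m(x)\le\varepsilon$ for all $m$.

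Write $\mathrm{Ball}(u,r)$ for a closed ball and put $Q=\mathrm{Ball}(0,2R)$. Fix a continuously differentiable, 1-strongly convex prox-function $d:Q\to[0,\Theta_0^2]$. In the Euclidean case one can take $\Theta_0=\sqrt2R$. For a compact convex set $Z\subset Q$ put
$$V(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad \mathrm{Mirr}_x(p)=\arg\min_{y\in Z}\{\langle p,y\rangle+V(x,y)\}.$$
Then $V(x,y)\ge\frac12\|x-y\|^2$. If $z$ minimizes $d$ on $Z$, then $V(z,u)\le\Theta_0^2$ for all $u\in Z$.

We first study the feasibility problem for closed convex sets $C_1,\dots,C_M\subset E$. A **check** of $C_m$ at a point $x\in X$ has two possible outcomes:

- it is *positive* if $x\in C_m$, and then returns nothing else;
- otherwise it is *negative* and returns $\xi$ with $\|\xi\|_*=1$ and $\langle\xi,y-x\rangle\le0$ for all $y\in C_m$.

The answer is a fixed function of $(m,x)$. For a sublevel set of a convex function, $\xi$ is a normalized subgradient.

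Suppose that, for some point $u$ and some radii $r_m>0$, all unknown to the method,
$$u\in X,\qquad\|u\|\le R,\qquad \mathrm{Ball}(u,r_m)\subset C_m\quad(m=1,\dots,M).\tag{2}$$
Put $\kappa_m=\Theta_0/r_m$ and $\kappa=\max_m\kappa_m$. Given a number $B$, call the index $m$ *exceptional* if $m\kappa_m^{2/3}>B$. Call $B$ an **admissible budget** if
$$B\ge\max\{M,\kappa^2\}\qquad\text{and}\qquad\sum_{m\ \text{exceptional}}m\le B.\tag{3}$$
Thus a constraint that is too hard for its place in the list is charged its position. Every number larger than an admissible budget is admissible. Let $B_*$ be the least admissible budget.

Let $h$ be the least positive integer such that at most $h$ of the numbers $\kappa_m^{2/3}$ exceed $h$. Up to rounding, this is their Hirsch index, and $h\le\lceil\kappa^{2/3}\rceil$. If $B\ge Mh$, at most $h$ indices are exceptional. Hence, for any order of the constraints,
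$$B_*\le\max\{\kappa^2,\ Mh\}.\tag{4}$$
If $B\ge\max_m m\kappa_m^{2/3}$, no index is exceptional. Hence, when $\kappa_1\ge\dots\ge\kappa_M$,
$$B_*\le\max\Big\{\kappa^2,\ M,\ \max_m m\kappa_m^{2/3}\Big\}\le\kappa^2+M+\sum_m\kappa_m^{2/3}.\tag{5}$$

We need the following standard fact (see [3] or [4, Lemma 1] for the first inequality).

**Lemma 1.** *Let $z,u\in Z$, $\|\xi\|_*=1$, $\rho>0$ and $z^+=\mathrm{Mirr}_z(\rho\xi)$. Then*
$$\rho\langle\xi,z-u\rangle\le\tfrac12\rho^2+V(z,u)-V(z^+,u),\qquad\|z^+-z\|\le\rho.$$

The second inequality follows from $\|z^+-z\|^2\le\langle\nabla d(z^+)-\nabla d(z),z^+-z\rangle\le\rho\langle\xi,z-z^+\rangle$.

A *non-productive step* replaces $z$ by $\mathrm{Mirr}_z(\rho\xi)$ after a negative check at $z$. If $u\in Z$ and $\mathrm{Ball}(u,\rho)\subset C_m$, then $\langle\xi,z-u\rangle\ge\rho$, so the step decreases $V(\cdot,u)$ by at least $\rho^2/2$.

To **repair** constraint $m$ from $y\in Z$ means to make non-productive steps for $C_m$ until its check is positive. Let $n_m(y)$ be the number of steps and $P_m(y)$ the final point. Under the same assumption $n_m(y)$ is finite, and
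$$V(P_m(y),u)\le V(y,u)-\tfrac12\rho^2n_m(y),\qquad \operatorname{dist}(y,C_m)\le\rho\,n_m(y).\tag{6}$$
The number $n_m(y)$ will take the place of the value of the constraint.

**Remark 1.** In this setting the rule of [4] becomes the *full scan*: look through the list, step on any violated constraint, and repeat. With $Z=X\cap Q$ and $\rho=\Theta_0/\kappa$, it finds a point of $X\cap\bigcap_mC_m$ in at most $M(2\kappa^2+1)$ checks.

## 2. Modified mirror descent in the case of a feasibility problem

The inputs are a tolerance $\delta\in(0,R]$, a budget $B\ge M$ and a number $K\in[1,\sqrt B]$. One may always take $K=\sqrt B$. Put
$$\Lambda=\lceil\log_2(2R/\delta)\rceil,\qquad\rho=\frac{\Theta_0}{2K},\qquad T=2^J,$$
where $J$ is the least positive integer with $2^J\ge2^{11}\Lambda J^3B$. Then $J=O(\log(2B\Lambda))$ and $T\le2^{12}\Lambda J^3B$.

Algorithm 1 draws constraints from an urn. Every non-productive step adds one copy of the violated constraint to the urn. Between draws, the point is pulled towards its own past.

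**Algorithm 1. Mirror descent with urn sampling (one stage).**

*Input:* a compact convex set $Z\subset Q$ and checks for $C_1,\dots,C_M$.

1. Put $y_1=\arg\min_Zd$, $\ w_m=B/m$ for $m\le M$, and $s_j=\nabla d(y_1)$ for $j=1,\dots,J$.
2. For $t=1,\dots,T$:
   - draw $m_t=m$ with probability $w_m/\sum_iw_i$;
   - repair this constraint: $z_t=P_{m_t}(y_t)$ and $w_{m_t}\leftarrow w_{m_t}+n_{m_t}(y_t)$;
   - update $s_j\leftarrow(1-2^{-j})s_j+2^{-j}\nabla d(y_t)$ for all $j$;
   - put $y_{t+1}=\arg\min_{y\in Z}\big\{(2-2^{-J})d(y)-\big\langle\nabla d(z_t)+\sum_j2^{-j}s_j,\ y\big\rangle\big\}$.
3. Return $\bar y=\frac1T\sum_{t=1}^Ty_t$.

If the number of non-productive steps ever exceeds $16JK^2$, stop and report failure.

**Algorithm 2. Contraction and stopping criterion.**

For $k=0,\dots,\Lambda$ write
$$A_kz=x^k+2^{-k}z,\qquad Z_k=Q\cap A_k^{-1}X,\qquad C_m^k=A_k^{-1}C_m.$$
A check of $C_m^k$ at $z$ is a check of $C_m$ at $A_kz$.

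1. Put $x^0=0$.
2. For $k=0,\dots,\Lambda-1$, run Algorithm 1 on $Z_k$ and the sets $C_m^k$. If it fails, report failure. Otherwise let $\bar y^k$ be its output and put $x^{k+1}=x^k+2^{-k-1}\bar y^k$.
3. Starting from $\arg\min_{Z_\Lambda}d$, repair $C_1^\Lambda,\dots,C_M^\Lambda$ one after another on $Z_\Lambda$. Report failure as soon as this takes more than $8K^2$ non-productive steps.
4. Otherwise *accept* and return $\hat x=x^\Lambda$.

By construction,
$$A_{k+1}z=A_k\Big(\frac{\bar y^k+z}2\Big).\tag{7}$$
It follows by induction that $0\in Z_k$ and $A_kZ_k\subset X\cap Q$ for all $k$. So the algorithm is well defined and makes checks only at points of $X\cap Q$.

The next three lemmas concern one stage. In all of them we assume that
$$K\ge\kappa,\qquad u\in Z,\qquad\mathrm{Ball}(u,r_m/2)\subset C_m\quad\text{for all }m.\tag{8}$$
Then $\rho\le r_m/2$, so (6) applies.

Put $y_t=y_1$ for $t\le0$, and define
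$$c_l=\sum_{j=1}^J4^{-j}(1-2^{-j})^{l-1}\quad(l\ge1),\qquad\mathcal E_t=\sum_{l\ge1}c_lV(y_{t-l},y_t).$$
These coefficients satisfy
$$\sum_lc_l=1-2^{-J},\qquad\sum_ll\,c_l=J,\qquad c_l\ge\frac1{11l^2}\quad(1\le l\le T).\tag{9}$$
The first two relations come from geometric series. For the third, note that $c_1\ge1/4$, and for $l\ge2$ the term $j=\lceil\log_2l\rceil$ is at least $1/(4el^2)$.

**Lemma 2.** *Under (8), Algorithm 1 does not fail, and for every sequence of draws*
$$\sum_{t=1}^T\mathcal E_t+\frac{\rho^2}2\sum_{t=1}^Tn_{m_t}(y_t)\le2J\Theta_0^2.\tag{10}$$

*Proof.* Consider the run without the failure rule. Unfolding the recursion for $s_j$ shows that $y_{t+1}$ minimizes
$$F(y)=V(z_t,y)+\sum_lc_lV(y_{t+1-l},y)$$
on $Z$. The function $F$ equals $(1+\sum_lc_l)\,d$ plus an affine function. The optimality condition therefore gives
$$F(u)\ge F(y_{t+1})+\Big(1+\sum_lc_l\Big)V(y_{t+1},u).$$
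Also $F(y_{t+1})\ge\mathcal E_{t+1}$. Write $V_t=V(y_t,u)$ and use (6) to obtain
$$\mathcal E_{t+1}+\frac{\rho^2}2n_{m_t}(y_t)\le V_t-V_{t+1}+\sum_lc_l(V_{t+1-l}-V_{t+1}).$$
Sum over $t=1,\dots,T$. For each $l$ we have $\sum_t(V_{t+1-l}-V_{t+1})\le lV_1$. By (9), the right-hand sides sum to at most $(1+J)V_1\le2J\Theta_0^2$. Since $\mathcal E_1=0$, this proves (10).

In particular there are at most $4J\Theta_0^2/\rho^2=16JK^2$ non-productive steps, so the failure rule is never triggered. ∎

The urn controls each constraint along the whole trajectory, including the points at which it was not checked. Put
$$H_m=B/m\ge1,\qquad\theta=\frac1{16\Lambda J}.$$

**Lemma 3.** *Under (8), with probability at least $1-M/T^2$,*
$$\sum_{t=1}^T\min\{H_m,\ n_m(y_t)\}\le\theta T\qquad\text{for all }m.\tag{11}$$

*Proof.* By Lemma 2, the total weight never exceeds
$$B(1+\ln M)+16JK^2\le17JB\le T.$$
Fix $m$. Let $w_{m,t}\ge H_m$ be its weight before draw $t$, and let $p_t\ge w_{m,t}/(17JB)$ be the probability of drawing it. Put $\lambda_t=\min\{1,n_m(y_t)/w_{m,t}\}$. These quantities are determined by the earlier draws.

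If $m$ is drawn, its weight is multiplied by at least $1+\lambda_t$. Hence
$$\mathbb E\Big[\frac{w_{m,t}}{w_{m,t+1}}\ \Big|\ m_1,\dots,m_{t-1}\Big]\le1-p_t+\frac{p_t}{1+\lambda_t}\le1-\frac{p_t\lambda_t}2\le e^{-p_t\lambda_t/2}.$$
Thus $w_{m,t+1}^{-1}\exp\big(\frac12\sum_{s\le t}p_s\lambda_s\big)$ is a supermartingale with initial value $1/H_m\le1$. Since $w_{m,T+1}\le T$, we get $\mathbb E\exp\big(\frac12\sum_tp_t\lambda_t\big)\le T$.

By Markov's inequality, $\sum_tp_t\lambda_t\le6\ln T\le5J$ with probability at least $1-T^{-2}$. On this event
$$\sum_t\min\{H_m,n_m(y_t)\}\le\sum_tw_{m,t}\lambda_t\le85J^2B\le\theta T.$$
A union bound over $m$ completes the proof. ∎

The average $\bar y$ may still violate the exceptional constraints by much more than their margins. The next lemma finds a nearby point that does not. The method never has to compute this point.

**Lemma 4.** *Suppose that (8) and (11) hold and that $B$ is admissible. Then there is $v\in Z$ such that*
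$$\|v-\bar y\|\le\frac R\Lambda,\qquad\operatorname{dist}(v,C_m)\le\frac{r_m}{2\Lambda}\quad\text{for all }m.$$

*Proof.* Let $D_m=\{t\in\{1,\dots,T\}:n_m(y_t)>H_m\}$. By (11),
$$|D_m|\le\theta T/H_m\le\theta T.\tag{12}$$

1) Remove three groups of indices from $\{1,\dots,T\}$:

- the indices $t\le2\theta T$;
- the sets $D_m$ for all exceptional $m$, which by (3) and (12) contain at most $\theta T$ indices in total;
- the indices with $\mathcal E_t>32\Lambda J\Theta_0^2/T$, of which by (10) there are at most $T/(16\Lambda)$.

At most $3\theta T+T/(16\Lambda)\le T/(4\Lambda)$ indices are removed. Let $I$ be the remaining set and put $v=|I|^{-1}\sum_{t\in I}y_t$. Then $|I|\ge3T/4$. Since $Q$ has diameter $4R$, we have $\|v-\bar y\|\le R/\Lambda$.

2) Let $t\in I\cap D_m$, and write $N=|D_m|\ge1$. Since $t>2\theta T\ge2N$, the indices $t-2N,\dots,t-1$ are positive. At least $N$ of them lie outside $D_m$. Among these, choose $s$ with the least $\|y_t-y_s\|$. By (9),
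$$\mathcal E_t\ge N\cdot\frac1{11(2N)^2}\cdot\frac12\|y_t-y_s\|^2.$$
Consequently
$$\|y_t-y_s\|^2\le88N\mathcal E_t\le88\cdot\frac{\theta T}{H_m}\cdot\frac{32\Lambda J\Theta_0^2}T=\frac{176\,\Theta_0^2}{H_m}.$$
Since $s\notin D_m$, (6) gives $\operatorname{dist}(y_s,C_m)\le\rho H_m$. For $t\notin D_m$ we can apply (6) directly. So for every $t\in I$,
$$\operatorname{dist}(y_t,C_m)\le\rho\min\{H_m,n_m(y_t)\}+\frac{14\,\Theta_0}{\sqrt{H_m}}\,\mathbf 1[t\in D_m].\tag{13}$$

3) If $m$ is exceptional, the last term of (13) vanishes on $I$. Otherwise $\kappa_m^{2/3}\le H_m$, that is, $\Theta_0H_m^{-3/2}\le r_m$. By (12), the last terms then sum to at most $14\theta Tr_m$. The distance to a convex set is a convex function, so in both cases (11) gives
$$\operatorname{dist}(v,C_m)\le\frac4{3T}\big(\rho\theta T+14\theta Tr_m\big)\le20\theta r_m\le\frac{r_m}{2\Lambda}.$$
Here we used $\rho\le r_m/2$ and $J\ge11$. ∎

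**Theorem 1.** *For any input, Algorithm 2 makes*
$$O\big(B\Lambda^2\log^3(2B\Lambda)\big)$$
*checks, of which $O(K^2\Lambda\log(2B\Lambda))$ are negative. If it accepts, then $\hat x\in X\cap Q$ and*
$$\operatorname{dist}(\hat x,\ C_m\cap X\cap Q)\le\delta\qquad\text{for all }m.\tag{14}$$
*Suppose that (2) holds, $B$ is admissible and $K\ge\kappa$. Then, with probability at least $1-1/(100\Lambda)$, the algorithm accepts and $\hat x$ lies within $\delta$ of $X\cap\bigcap_mC_m$.*

*Proof.* 1) A stage makes at most $T$ positive and $16JK^2+1$ negative checks. Step 3 makes at most $M$ positive and $8K^2+1$ negative checks. This gives both counts.

If the algorithm accepts, each $C_m$ has had a positive check at some point $A_\Lambda z$ with $z\in Z_\Lambda$. This point lies in $X\cap Q$, within $2R\cdot2^{-\Lambda}\le\delta$ of $\hat x=A_\Lambda0$. This proves (14).

2) For the last assertion we construct points $u_k\in Z_k$ such that
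$$\|u_k\|\le R\Big(1+\frac k\Lambda\Big),\qquad\mathrm{Ball}\Big(u_k,\ r_m\Big(1-\frac k{2\Lambda}\Big)\Big)\subset C_m^k\quad\text{for all }m.\tag{15}$$
By (2) we can take $u_0=u$. Suppose that (15) holds for some $k<\Lambda$. Then stage $k$ satisfies (8). With conditional probability at least $1-M/T^2$, Lemmas 3 and 4 provide a point $v\in Z_k$. Put
$$u_{k+1}=u_k+v-\bar y^k.$$
The norm bound in (15) holds for $k+1$, so $u_{k+1}\in Q$. By (7), $A_{k+1}u_{k+1}=A_k\big(\frac{u_k+v}2\big)\in X$. Hence $u_{k+1}\in Z_{k+1}$.

Fix $m$ and write $v=v'+e'$, where $v'\in C_m^k$ and $\|e'\|\le r_m/(2\Lambda)$. If $\|e\|\le r_m\big(1-\frac{k+1}{2\Lambda}\big)$, then $u_k+e+e'\in C_m^k$. Therefore
$$A_{k+1}(u_{k+1}+e)=A_k\Big(\frac{v'+(u_k+e+e')}2\Big)\in C_m.$$
This proves (15) for $k+1$.

3) The construction reaches $k=\Lambda$ with probability at least $1-\Lambda M/T^2\ge1-1/(100\Lambda)$. On this event no stage fails, and $\mathrm{Ball}(u_\Lambda,\rho)\subset C_m^\Lambda$ for all $m$. By (6), step 3 takes at most $2\Theta_0^2/\rho^2=8K^2$ non-productive steps, so the algorithm accepts. The point $A_\Lambda u_\Lambda$ belongs to $X\cap\bigcap_mC_m$ and lies within $\delta$ of $\hat x$. ∎

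Acceptance certifies (14), so the budget need not be known.

**Corollary 1.** *Assume (2). Run Algorithm 2 with $B=M,2M,4M,\dots$ and $K=\sqrt B$ until it accepts. The output always satisfies (14), and the expected number of checks is*
$$O\big(B_*\Lambda^2\log^3(2B_*\Lambda)\big).$$
*This is $\widetilde O(\kappa^2+Mh)$ for any order of the constraints, and $\widetilde O(\kappa^2+M+\sum_m\kappa_m^{2/3})$ if $\kappa_1\ge\dots\ge\kappa_M$.*

*Proof.* The first admissible budget in the sequence is less than $2B_*$, and the costs up to that run are bounded by a geometric series. After that, the cost bound grows by a factor of at most 16 per run, while each run fails with probability at most $1/100$. It remains to apply (4) and (5). ∎

**Remark 2.** The method stores $O(J)$ vectors and $M$ weights. Apart from the repair, a draw costs one prox-mapping, $O(J)$ vector operations and $O(\log M)$ operations for sampling.

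## 3. Modified mirror descent in the case of non-standard growth of the objective and the constraints

We return to problem (1). Let $G$ be any common Lipschitz bound for $f,g_1,\dots,g_M$ on $X\cap Q$, and let $0<\varepsilon\le GR$. The bound may be very crude, since it is used only to set
$$\delta=\frac\varepsilon{2G},\qquad\Lambda=\Big\lceil\log_2\frac{4GR}\varepsilon\Big\rceil.$$
Let $r_0,\dots,r_M>0$ be any radii such that
$$f\le f^*+\varepsilon/4\ \text{ on }\mathrm{Ball}(x_*,r_0),\qquad g_m\le\varepsilon/2\ \text{ on }\mathrm{Ball}(x_*,r_m).\tag{16}$$
Put $\kappa_m=\Theta_0/r_m$, and compute $\kappa$, $h$ and $B_*$ from $\kappa_1,\dots,\kappa_M$. Condition (16) involves only growth around the solution. In [4, 5] the objective is described in this way, and here the constraints are too.

To *test a level* $\ell$ means to run Algorithm 2, with $K=\sqrt B$, on the $M+1$ sets
$$C_m=\{g_m\le\varepsilon/2\}\quad(m\le M),\qquad C_{M+1}=\{f\le\ell\}.$$
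If a zero subgradient occurs at a point outside $C_{M+1}$, this set is empty and any unit $\xi$ is a valid answer.

**Algorithm 3. Search over levels.**

*Input:* a budget $B\ge M+1$.

1. Put $\ell_\pm=f(0)\pm2^{\Lambda-1}\varepsilon$ and test $\ell_+$.
2. Repeat $\Lambda+2$ times: test $\ell=(\ell_-+\ell_+)/2$. If the test accepts, put $\ell_+=\ell$. Otherwise put $\ell_-=\ell$.
3. Return the point accepted at the lowest level, if there is one.

**Theorem 2.** *Algorithm 3 makes one evaluation of $f$ and $O(B\Lambda^3\log^3(2B\Lambda))$ checks. Any point it returns satisfies $g_m\le\varepsilon$ for all $m$. If*
$$B\ge3B_*+\kappa_0^2,$$
*it returns an $\varepsilon$-solution of (1) with probability at least $0.97$.*

*Proof.* There are $\Lambda+3$ tests, which gives the count. By (14), a point accepted at level $\ell$ satisfies $g_m\le\varepsilon$ for all $m$ and $f\le\ell+\varepsilon/2$.

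Put $\ell^*=f^*+\varepsilon/4$. Since $|f^*-f(0)|\le GR\le2^{\Lambda-2}\varepsilon$, this level lies in the initial interval. For $\ell\ge\ell^*$, the $M+1$ sets satisfy (2) with $u=x_*$ and $r_{M+1}=r_0$. The exceptional indices sum to at most $B_*+M+1\le3B_*$, so $B$ is admissible.

By Theorem 1, the probability that some test with $\ell\ge\ell^*$ fails is at most $(\Lambda+3)/(100\Lambda)<0.03$, because $\Lambda\ge2$. If none fails, then throughout the search $\ell_+$ is an accepted level and $\ell_-\le\ell^*$. The final interval has length $\varepsilon/4$. Hence $\ell_+\le f^*+\varepsilon/2$, and the returned point satisfies $f\le f^*+\varepsilon$. ∎

If no suitable $B$ is known, we double it repeatedly and keep the point accepted at the lowest level. With probability at least $0.97$, this point is an $\varepsilon$-solution at all times after
$$\widetilde O(\kappa_0^2+\kappa^2+Mh)\tag{17}$$
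checks. For a sorted list, $Mh$ can be replaced by $M+\sum_{m\ge1}\kappa_m^{2/3}$.

To make these estimates explicit, put $\sigma_0=\varepsilon/4$ and $\sigma_m=\varepsilon/2-g_m(x_*)$ for $m\ge1$, and write $g_0=f$.

**Corollary 2.** *If each $g_m$ is $G_m$-Lipschitz on $E$, then (17) holds with $\kappa_m=G_m\Theta_0/\sigma_m$.*

**Corollary 3.** *Let each $g_m$ be a finite maximum of convex functions $g_{mi}$ with $L_m$-Lipschitz gradients. Put $\Gamma_m=\max_i\|\nabla g_{mi}(x_*)\|_*$. Then (17) holds with*
$$\kappa_m=\Theta_0\max\Big\{\frac{2\Gamma_m}{\sigma_m},\ \sqrt{\frac{L_m}{\sigma_m}}\Big\}.$$

*Proof of both corollaries.* On $\mathrm{Ball}(x_*,r)$, the difference $g_m-g_m(x_*)$ is at most $G_mr$ in the first case and $\Gamma_mr+L_mr^2/2$ in the second. For $r=\Theta_0/\kappa_m$ it is at most $\sigma_m$, which is (16). ∎

The method is given none of the numbers $G_m,L_m,\Gamma_m,\sigma_m$.

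## 4. Lower bounds and examples

Let $X$ be the Euclidean unit ball in a sufficiently large dimension $D$, and let $R=1$, $\Theta_0=\sqrt2$ and $f=0$. Fix numbers $\kappa_1\ge\dots\ge\kappa_M\ge15$ and put $G_m=\varepsilon\kappa_m/(2\sqrt2)$. A consistent system of $G_m$-Lipschitz constraints then satisfies (16) with these $\kappa_m$.

In parts (a) and (b) below, a query returns both the value and a subgradient of one constraint at a point of $X$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties. Consider a randomized method that makes at most $N$ queries and succeeds with probability at least $1/2$ on every instance of the stated class.*

*(a) If it finds an $\varepsilon$-solution whenever each $g_m$ is $G_m$-Lipschitz, then*
$$N\ge c\Big(\kappa^2+\max_m m\kappa_m^{2/3}\Big)\ge c\Big(\kappa^2+\frac{\sum_m\kappa_m^{2/3}}{1+\ln M}\Big).$$

*(b) If it finds an $\varepsilon$-solution whenever the Lipschitz bounds are some permutation of $G_1,\dots,G_M$, then*
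$$N\ge c(\kappa^2+Mh).$$

*(c) Let $0\le\delta\le1/40$. If the method uses checks and finds a point of $X$ within $\delta$ of every $C_m$ whenever (2) holds with all $r_m=\Theta_0/\kappa$, then*
$$N\ge cM\min\{\kappa^2,\ \ln(1/\delta)\}.$$

*Proof.* We use random instances, so we may fix the random bits of the method. Let $e_1,\dots,e_n$ be a uniformly random orthonormal system. Put
$$a_0=n^{-1/2},\qquad a_j=a_j(x)=\langle e_j,x\rangle,\qquad u=a_0\sum_je_j\in X.$$

1) *A hidden chain.* Let $S$ be a set of $k$ constraint indices. Choose $\pi(1),\dots,\pi(n)$ independently and uniformly from $S$. For $q\in(0,1]$ and $\gamma>0$ define
$$\chi_j=\tfrac12\max\{0,\ qa_{j-1}-a_j-2\gamma\},\qquad\varphi_m=\max_{j:\ \pi(j)=m}\chi_j,$$
where an empty maximum is zero. Each $\varphi_m$ is convex and 1-Lipschitz, and $\varphi_m(u)=0$. The oracle returns the subgradient of least norm.

We claim that if $N\le nk/16$, then the output satisfies $|a_n|<\gamma$ with probability greater than $1/2$.

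Consider a truncated oracle with a counter $j$, initially zero. On a query $(m,x)$, it first increases $j$ by one if $j<n$ and $m=\pi(j+1)$. It then answers using only $\chi_1,\dots,\chi_j$.

Given $\pi$ and $e_1,\dots,e_j$, all points proposed while the counter equals $j$ are determined, including a possible output. For such a point and for $l>j$, the conditional expectation of $a_l^2$ is at most $1/(D-n)$. By Chebyshev's inequality, all these numbers satisfy $|a_l|<\gamma$, except with probability at most $n^2(N+1)/(\gamma^2(D-n))$. This is less than $1/8$ for large $D$.

Outside that event, the functions $\chi_l$ with $l\ge j+2$ vanish near each query point, and $\chi_{j+1}$ is included whenever it belongs to the queried function. So the truncated and true oracles give the same answers.

While the counter equals $j$, the sequence of indices that the method tries until it hits $\pi(j+1)$ does not depend on $\pi(j+1)$. A hit within $k/8$ queries therefore has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $n/2$ of the increments come that quickly. In that case $nk/16$ queries leave the counter below $n$. The claim follows, with probability at least $5/8$.

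2) Take $q=1$, $\gamma=a_0/(8n)$ and $g_m=4\varepsilon n^{3/2}\varphi_m$. If $a_n<\gamma$, then $a_{j-1}-a_j>7\gamma$ for some $j$. Hence $\chi_j>\frac5{16}n^{-3/2}$ and $g_{\pi(j)}>\varepsilon$. So any method that succeeds on these instances has $N>nk/16$. Their Lipschitz constant $4\varepsilon n^{3/2}$ is at most $G_m$ whenever $\kappa_m^{2/3}\ge6n$.

For (a), take any $k$, with $S=\{1,\dots,k\}$ and $n=\lfloor\kappa_k^{2/3}/6\rfloor\ge\kappa_k^{2/3}/12$. This gives $N>k\kappa_k^{2/3}/192$.

For (b), take $S=\{1,\dots,M\}$ and $n=\max\{1,\lfloor(h-1)/6\rfloor\}\ge h/12$. By the minimality of $h$, at least $h$ of the numbers $\kappa_m^{2/3}$ exceed $h-1$. Together with $\kappa_m\ge15$, this gives $\kappa_n^{2/3}\ge6n$. At most $n$ of the functions $g_m$ are nonzero, so some permutation of the bounds is valid. This gives $N>Mh/192$.

3) *The term $\kappa^2$.* Put $n=\lfloor\kappa^2/32\rfloor\ge7$ and $\gamma=a_0/(8n)$. Let
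$$g_1=G_1\max\Big\{0,\ \max_{1\le j\le n}(a_0-a_j-3j\gamma)\Big\},$$
and let the other constraints be zero. Suppose that $N<n$, and answer query $j$ using only the first $j$ affine pieces.

Query $j$ then depends only on $e_1,\dots,e_{j-1}$. As in part 1, with probability greater than $1/2$ every query $j$ has $|a_l|<\gamma$ for all $l\ge j$, and the output has $|a_n|<\gamma$. On this event the pieces $l>j$ lie strictly below piece $j$ at query $j$, so the answers are the true ones. At the output, $g_1>G_1a_0/2\ge\varepsilon$. Hence $N\ge n$. Together with part 2, this proves (a) and (b).

4) For (c), use the chain with $S=\{1,\dots,M\}$, $q=1/2$ and
$$n=\Big\lfloor\min\Big\{\frac{\kappa^2}{18},\ \log_4\frac1{10\delta}\Big\}\Big\rfloor\ge1,\qquad\gamma=\frac{2^{-n}a_0}{10}\ge\delta.$$
Put $C_m=\{\varphi_m\le0\}$. A check can be simulated by one query to $\varphi_m$. Every $C_m$ contains $\mathrm{Ball}(u,a_0/3)$, and $a_0/3\ge\Theta_0/\kappa$.

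A point within $\delta$ of every $C_m$ satisfies $a_j\ge a_{j-1}/2-4\gamma$ for all $j$. It therefore has $a_n\ge2^{-n}a_0-8\gamma=2\gamma$. By part 1, $N>nM/16$. ∎

**Remark 3.** Parts (a) and (b) show that one method is optimal up to logarithms in both situations. On a sorted list it matches methods that know every Lipschitz constant and see every value. On an unsorted list it matches methods that know the constants up to a permutation. Part (c) shows that the dependence on $\log(1/\delta)$ cannot be removed entirely, and that the full scan of Remark 1 is optimal for $\delta=0$.

The table compares the estimates for Lipschitz constraints, with $\kappa_m$ proportional to $G_m$. Logarithms and the common term $\kappa^2$ are omitted.

| Numbers $\kappa_m$ | Full scan [4] | Ball acceleration [8] | Corollary 1, any order | Corollary 1, sorted |
|---|---|---|---|---|
| all equal to $\kappa$ | $M\kappa^2$ | $M\kappa^{2/3}$ | $M\kappa^{2/3}$ | $M\kappa^{2/3}$ |
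| $\max\{1,\kappa/m\}$ | $M\kappa^2$ | $M\kappa^{2/3}$ | $M\kappa^{2/5}$ | $M$ |
| $k\le\kappa^{2/3}$ equal to $\kappa$, the rest $O(1)$ | $M\kappa^2$ | $M\kappa^{2/3}$ | $Mk$ | $M$ |

## 5. Concluding remarks

The observation of [4] that any violated constraint will do remains valid when each check is counted separately. Up to logarithms, function values do not reduce the worst-case number of checks in the classes considered. Ordering the constraints does reduce it, from $Mh$ to $M+\sum_m\kappa_m^{2/3}$, apart from the common term $\kappa^2$. Condition (3) also covers an imperfect order, since each misplaced constraint costs only its position in the list.

The constants and the powers of the logarithms have not been optimized, and no numerical experiments were performed. For the feasibility problem the method has a stopping criterion that needs no knowledge of the margins. For problem (1), when neither $f^*$ nor a sufficient budget is known, it certifies $\varepsilon$-feasibility but not $\varepsilon$-optimality. The exact dependence on $\log(1/\delta)$, between Theorem 1 and Theorem 3(c), is not determined here.
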